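# Signal recognition models that compete with every detector of bounded local dependency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to train a generative model of a DNA signal so that it is also a good classifier, assuming nothing about the distribution of true sites. We compete with all detectors whose score lets each position interact with a bounded number of others. These include higher order trees of bounded in-degree and out-degree, with any topology, parameters and threshold. Suppose that the background has independent positions and letter probabilities bounded away from zero. For fixed $\varepsilon>0$, we compute one model that comes within $\varepsilon$ of the sensitivity of every such detector, with false positive rate $O(\beta^{1-\varepsilon})$ where the detector has rate $\beta\ge\beta_0$. The time is polynomial in the window length and $1/\beta_0$. We also consider bounded-degree models that follow a given order of positions and whose probabilities are bounded away from zero. In time polynomial in the window length alone, we match the likelihood of each of them up to a constant factor, on all but an $\varepsilon$ fraction of the sites.

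## 1 Introduction

A signal model in a gene finder has two jobs. It must separate a few true sites from a very large number of decoys, and it must report probabilities that the rest of the gene finder can use.

Brejová, Brown and Vinař [4] proposed *higher order trees* (HOT models) for this purpose. These extend position weight matrices (PWMs) and Chow–Liu trees [7] by letting each position depend on $k$ others. They showed that the hypertree problem behind maximum likelihood training is NP-hard for $k=2$. They also observed that models trained for likelihood hardly improved classification, and they asked whether another training criterion could give more discriminative power.

Here, we give training algorithms whose guarantees hold for every distribution of sites. They do not search for the best HOT model. They build a generative model of a slightly richer form, which competes with all models in a given class at once.

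Our main result, in Section 4, concerns classification. Fix $\varepsilon$ and a bound on the number of interactions per position, and let the background have independent positions with letter probabilities bounded away from zero. Suppose that some detector has sensitivity $\alpha$ at false positive rate $\beta\ge\beta_0$. Then our model has sensitivity at least $\alpha-\varepsilon$ at rate $O(\beta^{1-\varepsilon})$. Training takes time polynomial in the window length $n$ and in $1/\beta_0$. When we scan a genome, rates far below one hit per genome are of no interest, so this time is polynomial in the genome length. To our knowledge, no earlier polynomial-time method has a guarantee of this kind for models with dependencies.

In Section 5, we turn to probabilities. We assume that an order of the positions is given, that degrees are bounded, and that the model's probabilities are bounded away from zero. The dependencies remain unknown. We then lose only a constant factor in likelihood on all but an $\varepsilon$ fraction of the sites, in time polynomial in $n$. No assumption on the background is needed.

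Both algorithms use one search procedure, described in Section 3. Our results are theoretical: the constants and exponents depend on $\varepsilon$ and are large, and we report no experiments.

## 2 Models and detectors

A signal is a window $x\in\Sigma^n$ over a fixed alphabet. True sites follow an arbitrary distribution $P$, from which we receive independent samples. Other windows follow a background distribution $B$. A *detector* is a set $H\subseteq\Sigma^n$, with *sensitivity* $P(H)$ and *false positive rate* $B(H)$. Any distribution $Q$ gives detectors $\{Q\ge\tau B\}$, and

$$B\{x: Q(x)\ge \tau B(x)\}\le 1/\tau. \tag{1}$$

**Local scores.** Let a score $S$ be a sum of real-valued terms, each a function of some of the positions. Let $N(v)$ consist of $v$ and the positions that share a term with it. We call $S$ *$d$-local* if $|N(v)|\le d$ for all $v$. A *$d$-local detector* is a set $\{S\ge t\}$ for such a score. There is no bound on the size of the terms.

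A HOT-$k$ model is a Bayesian network on the positions with in-degree at most $k$. Suppose that its out-degree is at most $\Delta$ and that $B$ is a product distribution. Then its detectors are $(k+1)(\Delta+1)$-local, since we may replace $\log 0$ by a sufficiently negative number. PWMs of any fixed order are a special case.

**Why likelihood is not enough.** Split the window into blocks of $k+1$ positions, and let $B$ be uniform. Let half of the sites be uniform subject to every block having an even number of purines. Let the other half be uniform subject to every block having an odd number. All marginals on $k+1$ positions are uniform, so the maximum likelihood HOT-$k$ model equals $B$ for every topology. Yet another HOT-$k$ model detects half of the sites at false positive rate $2^{-n/(k+1)}$.

**Predictors.** A *predictor* $\theta$ gives each position $v$ a vector $\theta_v(x)\in\mathbb R^\Sigma$ that depends only on $x_1,\dots,x_{v-1}$. It generates the window from left to right:

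$$Q_\theta(x)=\prod_{v=1}^n\frac{\exp\theta_v(x)_{x_v}}{\sum_s\exp\theta_v(x)_s},\qquad u(\theta,x)=\log Q_\theta(x).$$

Let $\mathcal P_r$ be the linear space of predictors in which each $\theta_v$ is a sum of functions of at most $r$ positions. For fixed $r$, its dimension is polynomial in $n$. We write

$$\|\theta\|_x^2=\sum_{v,s}\theta_v(x)_s^2,\qquad \|\theta\|^2=\mathbb E_P\|\theta\|_x^2 .$$

The Hessian of $\log\sum_s e^{y_s}$ lies between $0$ and the identity. Therefore

$$u(\cdot,x)\text{ is concave, and }u(\cdot,x)+\tfrac12\|\cdot\|_x^2\text{ is convex.}\tag{2}$$

Our output models are mixtures of predictors, possibly placed at the leaves of a decision tree. They can be evaluated and sampled in time polynomial in their size. We count real arithmetic and Gaussian sampling at unit cost.

**Note on the size of the training set.** Our output models have a polynomial size bound that does not depend on the number of samples. Our theorems bound the probability of events of the form $\{x\in H: \hat Q(x)<\tau B(x)\}$ or $\{x:\hat Q(x)<\tau Q_\theta(x)\}$.

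Fix the shape of the decision tree, encode $x$ by indicator variables, and describe predictors by the exponentials of their coefficients. Each event is then a Boolean combination of polynomially many polynomial inequalities of polynomial degree. A class defined by $s$ inequalities of degree $D$ with $p$ real parameters has VC dimension $O(p\log(sD))$ [11]. The logarithm of the number of tree shapes is also polynomial. Hence, with high probability, polynomially many samples estimate the probabilities of all these events to within $\varepsilon$.

It therefore suffices to treat the training set itself. *In all proofs, $P$ is the uniform distribution on the training sites.*

## 3 Searching near a given model

Different sites may prefer different changes to a model. We show that a constant number of changes can serve almost all of them, whatever the dimension. The *regret* of a list $\mathcal L$ against $\theta$ at $x$ is

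$$u(\theta,x)-\max_{\theta'\in\mathcal L}u(\theta',x).$$

**Lemma 1.** *For every $\eta\in(0,1)$ there is a constant $N$ with the following property. Given $\theta^\circ\in\mathcal P_r$ and $R\ge1$, we can compute in expected polynomial time a list of at most $N$ predictors in $\mathcal P_r$, all within distance $N\sqrt R$ of $\theta^\circ$. Against each $\theta\in\mathcal P_r$ with $\|\theta-\theta^\circ\|^2\le R$, the list has regret at most $\eta R$ outside a set of $P$-measure $\eta$.*

*Proof.* We factor out the predictors of norm zero, which do not affect the training sites, and use orthonormal coordinates. Put

$$f_x(z)=\frac{u(\theta^\circ+\sqrt R\,z,x)-u(\theta^\circ,x)}{R}.$$

Then $f_x(0)=0$, and $f_x$ satisfies (2). Let $a=\eta^2/6$ and $\lambda=\eta\log(1+a)/20$. Let $\psi(y)=\log(1+y)$ for $y\ge0$, and $\psi(y)=y$ otherwise.

We choose an ellipsoid, in which each site picks its own point. That is, we maximize

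$$\mathbb E_P\,\psi(f_x(z_x))-\lambda\operatorname{tr}X\qquad\text{subject to } z_xz_x^{T}\preceq X\text{ for all sites }x .$$

This is a concave program. We may assume $f_x(z_x)\ge0$, since $z_x=0$ is allowed. Replacing $(X,z_x)$ by $(X/4,z_x/2)$ loses at most $\log2$ in the first term and gains $\frac34\lambda\operatorname{tr}X$ in the second. Thus we may require $\operatorname{tr}X\le1/\lambda$ without changing the optimum. The ellipsoid method finds a solution within $\lambda$ of optimal.

Let $\|w\|\le1$ and $w'=(1+a)w$. Adding $w'w'^T$ to $X$ costs at most $4\lambda$, and lets each site take the better of $z_x$ and $w'$. The first term can therefore grow by at most $5\lambda$. By Markov's inequality, outside a set of measure $\eta/4$,

$$1+f_x(w')\le(1+a)(1+f_x(z_x)).$$

By (2), $f_x(w')\ge(1+a)\big(f_x(w)-\frac a2\|w\|_x^2\big)$. Also, $\|w\|_x^2\le4/\eta$ outside a set of measure $\eta/4$. Together, outside a set of measure $\eta/2$,

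$$f_x(z_x)\ge f_x(w)-2a/\eta-a\ge f_x(w)-\eta/2.\tag{3}$$

It remains to replace the points $z_x$ by a short list. Say that $z$ *serves* $x$ if $f_x(z)\ge f_x(z_x)-\eta/2$ and $\|z\|\le1+\lambda^{-1/2}$. Let $\xi$ be a centered Gaussian vector with covariance $s^2X$, where $s^2=\eta^2\lambda/16$. Then $\mathbb E\|\xi\|^2\le\eta^2/16$. Hence $\mathbb E\|\xi\|_x^2\le\eta/4$ for all $x$ outside a set of measure $\eta/4$.

Fix such an $x$. With probability at least $1/2$, both $\|\xi\|_x^2\le\eta$ and $\|\xi\|\le1$. By (2),

$$f_x(z_x+\xi)+f_x(z_x-\xi)\ge2f_x(z_x)-\|\xi\|_x^2 .$$

By symmetry, $z_x+\xi$ serves $x$ with probability at least $1/4$.

We have $z_x=X^{1/2}y$ with $\|y\|\le1$. So the density of $z_x+\xi$ relative to $\xi$ has second moment at most $e^{1/s^2}$. By the Cauchy–Schwarz inequality, $\xi$ itself serves $x$ with probability at least $e^{-1/s^2}/16$.

Thus, with probability at least $1/2$, a constant number of draws of $\xi$ serves all sites outside a set of measure $\eta/2$. We can test this and repeat if necessary. We discard the draws of norm above $1+\lambda^{-1/2}$, and output $\theta^\circ+\sqrt R\,\xi$ for the others. The claim follows from (3). □

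The logarithmic objective is the Nash welfare of fair division. The Gaussian shift is the standard argument for the dual Sudakov inequality [16].

## 4 Matching the best detector

**Theorem 1.** *Fix $d\ge1$, $b>0$ and $\varepsilon\in(0,1)$. Let $B$ be a known product distribution with all letter probabilities at least $b$, let $P$ be arbitrary, and let $0<\beta_0\le1/2$. From samples of $P$, we can compute a model $\hat Q$ in expected time polynomial in $n$ and $1/\beta_0$, such that the following holds with probability at least $0.9$. For every $\beta\in[\beta_0,1]$ and every $d$-local detector $H$ with $B(H)\le\beta$, the detector*

$$\hat H=\{x:\hat Q(x)\ge\kappa\,\beta^{-(1-\varepsilon)}B(x)\}$$

*satisfies $P(H\setminus\hat H)\le\varepsilon$ and $B(\hat H)\le\beta^{1-\varepsilon}/\kappa$. Here $\kappa>0$ depends only on $d$, $b$ and $\varepsilon$.*

Lemma 1 competes with predictors, but a detector need not resemble any predictor. Its terms may differ enormously in size, and they may encode a hard system of constraints. We will use a decision tree to make the sites look like background on every small set of positions. After that, the large terms of a score carry almost no evidence, and a predictor can collect the evidence in the small terms.

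In this section, $C$ and $c$ denote positive constants that depend only on $d$ and $b$, and may change from line to line. We take $\eta$ sufficiently small, and $I$ sufficiently large in terms of $\eta$. Eventually $I$ will be $\log(1/\beta)$. We call $P$ *flat* if, on every set of at most $2d$ positions, it is within $\delta=\eta^{12}$ of $B$ in total variation.

**Heavy and light terms.** Take the Hoeffding decomposition $S=\sum_ef_e$ under $B$. Here $f_e$ depends on the positions in $e$ and has mean zero in each of them, so distinct terms are orthogonal. By shifting the threshold, we assume $f_\emptyset=0$. A nonzero term containing $v$ lies within $N(v)$. Define

$$w_v^2=\sum_{e\ni v}\mathbb E_Bf_e^2=\mathbb E_B\operatorname{Var}_{x_v}S .$$

Each configuration of at most $d$ positions has probability at least $b^d$. Hence $\|f_e\|_\infty^2\le C\,\mathbb E_Bf_e^2\le Cw_v^2$ for $v\in e$.

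Let $A$ contain the $M=\lceil I/\eta^6\rceil$ positions with the largest $w_v$, or all positions if $n\le M$. Let $w$ be the largest $w_v$ outside $A$, or $0$ if there is none. Put $A^+=\bigcup_{v\in A}N(v)$. The terms contained in $A^+$ are *heavy*, and the others are *light*. We write $S=S_H+S_L$ accordingly.

The next lemma says that the background can cheaply exceed the heavy score of any large group of sites.

**Lemma 2.** *Let $P$ be flat, and let $P(W)\ge\eta$. Then the set*

$$Y=\{x: S_H(x)\ge\mathbb E_P[S_H\mid W]+2Iw/\eta\}$$

*has $B(Y)\ge e^{-\eta I}$.*

*Proof.* Let $\rho=\eta^5$. Let $Z$ be the set of $v\in A^+$ for which $P(\cdot\mid W)$ and $B$ differ by more than $\rho$ in total variation on $N(v)$.

We first bound $|Z|$. Suppose that $q$ members of $Z$ have disjoint neighborhoods. On these neighborhoods, choose events $E_j$ with $P(E_j\mid W)>B(E_j)+\rho$. Put $F=\sum_j(\mathbf 1_{E_j}-B(E_j))$. By flatness,

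$$\eta(q\rho)^2\le\mathbb E_PF^2\le q+2\delta q^2,$$

so $q\le2\eta^{-11}$. Each neighborhood meets at most $d^2$ neighborhoods, and thus $|Z|\le2d^2\eta^{-11}$.

Let $\ell=\sum_{v\in A\setminus Z}w_v$. As $I$ is large, $\ell\ge Mw/2$. It follows that $\sum_{v\in A^+\setminus Z}w_v\le C\ell$.

Let $\mu$ draw the positions in $Z$ from $P(\cdot\mid W)$, and the others independently from $B$. Terms contained in $Z$ have the same mean under $\mu$ and $P(\cdot\mid W)$. Every other heavy term lies within $N(v)$ for some $v\in A^+\setminus Z$ that it contains. On $N(v)$, both distributions are within $\rho$ of $B$. Therefore

$$\mathbb E_\mu S_H\ge\mathbb E_P[S_H\mid W]-C\rho\ell .$$

We now raise the score. Greedily choose $U\subseteq A\setminus Z$ such that no two members are neighbors and $\sum_{v\in U}w_v\ge\ell/d$. For each $v\in U$, independently with probability $\tau=\eta^4$, replace $x_v$ by the letter that maximizes the score.

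All terms containing $v$ are heavy, and the gains from different $v$ add up. The gain at $v$ is never negative, and it is at least $w_v$ for some configuration of $N(v)$. That configuration has $\mu$-probability at least $b^d-\rho$. Since $\rho$ is much smaller than $\tau$, the new mean of $S_H$ is at least $\mathbb E_P[S_H\mid W]+c\tau\ell$.

Fix letters on $Z$ for which the conditional mean is at least this large, and call the conditional distribution $\mu'$. Under $\mu'$, the score $S_H$ ranges over an interval of length at most $C\ell$. So it exceeds $\mathbb E_P[S_H\mid W]$ by at least $c\tau\ell$ with probability at least $c\tau$, after decreasing $c$. As $c\tau\ell\ge c\tau Mw/2\ge2Iw/\eta$, we obtain $\mu'(Y)\ge c\tau$.

Finally, $\mathbb E_B(\mu'/B)^2\le b^{-|Z|}(1+\tau^2/b)^M$. The Cauchy–Schwarz inequality gives

$$B(Y)\ge(c\tau)^2\,b^{|Z|}\,e^{-2\eta^2I/b}\ge e^{-\eta I}. \qquad\square$$

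**From a detector to a predictor.** We write $\log B$ for the predictor that generates $B$.

**Lemma 3.** *Let $P$ be flat, and let $H$ be a $d$-local detector with $B(H)\le e^{-J}$, where $0\le J\le I$. There is $\theta\in\mathcal P_d$ with $\|\theta-\log B\|^2\le CI$ such that*

$$P\{x\in H:\log(Q_\theta(x)/B(x))<J-C\sqrt\eta\,I\}\le2\eta .$$

*Proof.* Write $H=\{S\ge t\}$. Let $J'=J-C_1\sqrt\eta\,I$, with $C_1\ge1$ chosen below. If $J'\le0$, we take $\theta=\log B$. Otherwise, put

$$\sigma^2=\mathbb E_BS_L^2+Iw^2/\eta^2 .$$

If $\sigma=0$, then $S=S_H$. Lemma 2 with $W=H$ then shows that $P(H)<\eta$, and there is nothing to prove. So let $\sigma>0$, and set

$$\lambda=\sqrt{2J'}/\sigma,\qquad s_0=\lambda\sigma^2-\sigma\sqrt{\eta I}.$$

Note that $w\le\eta\sigma/\sqrt I$ and $\lambda w\le2\eta$.

Given any order of the positions, let $g_v$ be the sum of the light terms whose last position is $v$. Let $V_v=\mathbb E_{x_v}g_v^2$, with $x_v$ drawn from the background, and let $V=\sum_vV_v$. Then $g_v$ has mean zero in $x_v$, and

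$$\|g_v\|_\infty\le Cw,\qquad \sum_v\|g_v\|_\infty^2\le C\sigma^2,\qquad \mathbb E_BV=\mathbb E_BS_L^2\le\sigma^2 .$$

In particular, $|\lambda g_v|\le C\eta$. Changing position $p$ changes $V$ by at most $c_p=\sum_{v\in N(p)}\|g_v\|_\infty^2$, and

$$\sum_pc_p^2\le Cw^2\sigma^2\le C\eta^2\sigma^4/I.\tag{4}$$

*Step 1: few sites in $H$ have a small light score.* Let $W=\{x\in H:S_L(x)\le s_0\}$, and suppose that $P(W)\ge\eta$. We will show that $H$ is too likely under $B$.

The set $Y$ of Lemma 2 depends only on the positions in $A^+$. On $Y$ we have $S_H\ge t-s_0+2Iw/\eta$. Order the positions with $A^+$ first, so that $g_v=0$ for $v\in A^+$. Let $\nu$ draw $A^+$ from $B(\cdot\mid Y)$, and then draw each later letter with probability $B_v(x_v)(1+\lambda g_v)$. Expanding $(1+y)\log(1+y)$ gives

$$\mathrm{KL}(\nu\|B)\le\eta I+(1+C\eta)\tfrac{\lambda^2}2\,\mathbb E_\nu V.\tag{5}$$

Since $V\le C\sigma^2$, this is at most $CI$.

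Let $F=|V-\mathbb E_BV|$. The bounded differences inequality [17] gives $\log\mathbb E_Be^{aF}\le\log2+a^2\sum_pc_p^2/8$ for $a>0$. We also have $a\,\mathbb E_\nu F\le\mathrm{KL}(\nu\|B)+\log\mathbb E_Be^{aF}$. Optimizing $a$ and using (4), we find $\mathbb E_\nu F\le C\eta\sigma^2$. Thus (5) improves to

$$\mathrm{KL}(\nu\|B)\le J'+C\eta I .$$

Under $\nu$, the variables $g_v-\lambda V_v$ are martingale differences with total variance at most $C\sigma^2$. Hence

$$\mathbb E_\nu|S_L-\lambda\mathbb E_BV|\le C\sigma+C\eta\lambda\sigma^2\le C\eta\sigma\sqrt I .$$

Moreover, $\lambda\mathbb E_BV=\lambda\sigma^2-\lambda Iw^2/\eta^2\ge\lambda\sigma^2-2Iw/\eta$. By Markov's inequality, $S_L\ge s_0-2Iw/\eta$ with $\nu$-probability at least $1-C\sqrt\eta$. Adding the bound on $S_H$, we get $\nu(H)\ge1-C\sqrt\eta$.

By data processing, $\nu(H)\log(1/B(H))\le\mathrm{KL}(\nu\|B)+\log2$. So $J\le J'+C\sqrt\eta\,I$, with $C$ independent of $C_1$. Choosing $C_1>C$ gives a contradiction. Therefore $P(W)<\eta$.

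*Step 2: a predictor collects the light score.* We now use the left-to-right order, and define

$$\theta_v(x)_s=\log B_v(s)+\lambda g_v(x_1,\dots,x_{v-1},s).$$

Then $\theta\in\mathcal P_d$ and $\|\theta-\log B\|^2\le C\lambda^2\sigma^2\le CI$. Since $|\lambda g_v|\le C\eta$,

$$\log\frac{Q_\theta(x)}{B(x)}=\lambda S_L(x)-\sum_v\log\mathbb E_{x_v}e^{\lambda g_v}\ge\lambda S_L(x)-(1+C\eta)\tfrac{\lambda^2}2V(x).$$

Each $V_v$ depends on at most $d$ positions. By flatness and (4),

$$\mathbb E_P(V-\mathbb E_BV)^2\le C(\eta^2/I+\delta)\sigma^4\le C\eta^4\sigma^4 .$$

Thus $V\le(1+\eta)\sigma^2$ outside a set of $P$-measure $\eta$. At all remaining $x\in H\setminus W$, the log ratio is at least $\lambda s_0-(1+C\eta)J'\ge J-C\sqrt\eta\,I$. □

**Making the sites flat.** We split the training set by a decision tree, as in the maximal dependence decomposition of Burge and Karlin [5].

*Proof of Theorem 1.* A node $z$ of the tree is the set of windows with given letters at some positions. We keep only nodes with $P(z)>0$. We stop at $z$ in three cases:

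- $z$ is *rich*, meaning that $P(z)\ge B(z)/\beta_0$;
- $P(\cdot\mid z)$ is flat on the free positions;
- the depth has reached $D=\lceil\log(b^{-2d}/\beta_0)/(\eta\delta^2)\rceil$.

Otherwise, we split on a set of at most $2d$ free positions that violates flatness. The tree has at most $|\Sigma|^{2dD}$ leaves, which is polynomial in $1/\beta_0$.

Every leaf has $P(z)/B(z)\le b^{-2d}/\beta_0$. By the chain rule for relative entropy and Pinsker's inequality,

$$2\delta^2\,\mathbb E_P[\text{depth}]\le\sum_{\text{leaves }z}P(z)\log\frac{P(z)}{B(z)}\le\log\frac{b^{-2d}}{\beta_0}.$$

So the leaves at depth $D$ have $P$-measure at most $\eta$.

In each leaf, we build a model $Q_z$ of the free positions. Let $C_2\ge 2$ be a constant for which the norm bound in Lemma 3 holds. For each $j\ge1$ with $2^j\le2C_2\log(1/\beta_0)$, we apply Lemma 1 in $\mathcal P_d$ to $P(\cdot\mid z)$, with $\theta^\circ=\log B$, $R=2^j$ and accuracy $\eta$. In the mixture $Q_z$, each member of the $j$th list has weight $1/(4j^2N)$. The remaining weight, at least $1/2$, goes to the background. We output

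$$\hat Q(x)=\tfrac12B(x)+\tfrac12P(z)\,Q_z(x_{\text{free}}),$$

where $z$ is the leaf containing $x$. The second term is zero if there is no such leaf.

Now fix $H$ and $\beta$, and let $I=\log(1/\beta)$. The bound on $B(\hat H)$ is (1). If $I$ is below the constant required by our arguments, then $\hat H=\Sigma^n$ for small $\kappa$, because $\hat Q\ge B/2$. So assume that $I$ is large. Rich leaves lie in $\hat H$ when $\kappa\le1/4$.

The restriction of $H$ to a leaf is again $d$-local. Let $J_z=\min\{I,\log(1/B(H\mid z))\}$. Then $\sum_zB(z)e^{-J_z}\le2\beta$. So, outside leaves of total $P$-measure $\eta$,

$$\log\frac{P(z)}{B(z)}\ge I-J_z-\log(2/\eta).\tag{6}$$

In a flat leaf, take the predictor of Lemma 3 with $J=J_z$, and a list with $C_2I\le2^j\le2C_2I$. By Lemmas 1 and 3, the sites of $H$ in this leaf satisfy

$$\log\frac{Q_z(x_{\text{free}})}{B(x_{\text{free}})}\ge J_z-C\sqrt\eta\,I-2C_2\eta I-\log(4j^2N),\tag{7}$$

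outside a set of conditional measure $3\eta$.

Adding (6) and (7), we find that $\log(\hat Q/B)\ge(1-C\sqrt\eta)I$ on $H$, outside a set of $P$-measure $5\eta$. Choosing $\eta$ small in terms of $\varepsilon$ completes the proof. □

The entropy argument for the tree is standard; see, for example, [6]. Separating large and small weights to estimate a tail follows Montgomery-Smith [18], and Step 1 of Lemma 3 uses Cramér's change of measure.

**Note on earlier work on discrimination.** Friedman et al. [9] discussed the gap between likelihood and classification accuracy in Bayesian networks. Akutsu et al. [1] studied the complexity of fitting score matrices to positive and negative examples. Discriminative methods exist for both parameters [12] and topology [19], but they come without a guarantee of the form above.

Polynomial regression gives guarantees without a model of the labels [14, 15]. However, its error is additive, and its exponent grows as the error shrinks. De et al. [8] handle very rare positive classes, but require the positive examples to be uniform on the target set.

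Closest in spirit is the work of Gao et al. [10]. For arbitrary data in $\mathbb R^n$, they find an ellipsoid with nearly the coverage of the best Euclidean ball and at most $\exp(n^{1/2+o(1)})$ times its volume. Like us, they avoid hardness by leaving the comparison class. That class involves no dependency structure.

## 5 Matching the best probability estimates

A gene finder uses the value $Q(x)$ itself, since the posterior odds of a site are proportional to $Q(x)/B(x)$. For a smaller class of models, we can match this value up to a constant factor, however strong the signal is.

Let $\mathcal H(k,\Delta,\gamma)$ be the set of HOT-$k$ models with out-degree at most $\Delta$, all conditional probabilities at least $\gamma$, and all edges pointing forward in a given order. We take that order to be left to right.

**Theorem 2.** *Fix $k,\Delta\ge1$ and $\gamma,\varepsilon>0$, and let $P$ be arbitrary. From samples of $P$, we can compute a mixture $\hat Q$ of a constant number of predictors in $\mathcal P_{2k}$, in expected time polynomial in $n$. With probability at least $0.9$, every $Q\in\mathcal H(k,\Delta,\gamma)$ satisfies*

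$$P\{x:\hat Q(x)<\kappa\,Q(x)\}\le\varepsilon,$$

*where $\kappa>0$ depends only on $k$, $\Delta$, $\gamma$ and $\varepsilon$.*

Thus, against any background, no model in the class gives much higher odds than ours to more than an $\varepsilon$ fraction of the true sites. Since $\hat Q$ is normalized, (1) still limits the odds that it gives to decoys.

One use of Lemma 1 would lose a factor $e^{\eta n}$. We will show that a short list either beats a competing model on almost all sites, or lets us move closer to it. In this section, $C$ and $c$ depend only on $k$, $\Delta$ and $\gamma$.

**Distances between models.** Rounding all probabilities to multiples of $1/\lceil2n/\gamma\rceil$ keeps them at least $\gamma/2$, and loses at most a factor $2$ in any likelihood. Let $\mathcal G$ be the set of forward HOT-$k$ models with such tables and out-degree at most $\Delta$. Let $\mathcal G^+$ allow out-degree $\Delta+2k$. Each position has polynomially many choices of parents and table. We regard these models as predictors by taking logarithms.

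For predictors $\theta$ and $\theta'$, let $q$ and $q'$ be their letter distributions at position $v$ given $x$. Put

$$h_v(x)=\sum_s\big(\sqrt{q_s}-\sqrt{q'_s}\big)^2,\qquad h_x(\theta,\theta')=\sum_vh_v(x),\qquad D(\theta,\theta')=\sum_v\max_xh_v(x).$$

The square roots of $h_x$ and $D$ obey the triangle inequality. On $\mathcal G^+$, we have $\|\theta-\theta'\|_x^2\le Ch_x\le CD$. For all predictors,

$$u\big(\tfrac{\theta+\theta'}2,x\big)\ge\tfrac12\big(u(\theta,x)+u(\theta',x)+h_x(\theta,\theta')\big),\tag{8}$$

$$u(2\theta-\theta',x)\ge2u(\theta,x)-u(\theta',x)-\|\theta-\theta'\|_x^2.\tag{9}$$

The first holds because $\sum_s\sqrt{q_sq'_s}=1-h_v(x)/2$. The second follows from (2).

Two distant models may agree on all the contexts that occur in $x$. In that case, we can gain likelihood by predicting that $x$ avoids the other contexts.

**Lemma 4.** *Let $\theta,\theta'\in\mathcal G^+$ and $D=D(\theta,\theta')$. There are $\theta^1,\dots,\theta^{2k}\in\mathcal P_{2k}$ with $\|\theta^j-\theta\|^2\le CD$ and the following property. For every $x$, either $h_x(\theta,\theta')\ge cD$, or $u(\theta^j,x)\ge u(\theta,x)+cD$ for some $j$.*

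*Proof.* Let $T_v$ be the union of the two parent sets of $v$. For a configuration $a$ of $T_v$, let $h_{v,a}$ be the value of $h_v$. Let $F_j(x)$ be the sum of $h_{v,a}$ over the pairs $(v,a)$ for which $x$ agrees with $a$ on the first $j$ positions of $T_v$, or on all of $T_v$ if $|T_v|<j$. Then $D\le F_0\le CD$ and $F_{2k}=h_x$.

Fix $j$. Let $y_p(x)_s$ be the part of $F_{j-1}(x)$ coming from pairs in which the $j$th position of $T_v$ is $p$ and $a_p=s$. Out-degrees are bounded, so $t\,y_p(x)_s\le1$ for a constant $t>0$. Define $\theta^j_p=\theta_p-t\,y_p$. Then $\|\theta^j-\theta\|_x^2\le tF_0$.

All letter probabilities of $\theta$ are at least $\gamma/2$, and $1-e^{-y}\ge y/2$ on $[0,1]$. So the gain in log likelihood at $p$ is at least $\frac{\gamma t}4\sum_sy_p(x)_s-t\,y_p(x)_{x_p}$. Summing over $p$,

$$u(\theta^j,x)-u(\theta,x)\ge t\big(\tfrac\gamma4F_{j-1}(x)-F_j(x)\big).$$

Pairs with $|T_v|<j$ only decrease the right side.

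If $F_{2k}(x)\ge(\gamma/8)^{2k}F_0$, the first alternative holds. Otherwise, take the first $j$ with $F_j(x)<(\gamma/8)^jF_0$. For this $j$, the gain is at least $t(\gamma/8)^jF_0$. □

**Two tools.** The first is a special case of a theorem of Jiang, Munagala and Wang [13, Theorem 1].

*Pruning.* Let each site give a score to each of finitely many candidates. There is a set of at most $\lceil32/\eta\rceil$ candidates such that each candidate scores strictly above all of its members on a set of measure at most $\eta$.

For polynomially many candidates, exhaustive search finds such a set in polynomial time. The second tool is an instance of the method of Beck and Fiala [3].

*Rounding.* Let each choice of parents and table at each position have a cost. In polynomial time, we can find a model in $\mathcal G^+$ whose total cost is at most the minimum over $\mathcal G$.

To see this, take the linear relaxation with one assignment constraint and one out-degree constraint per position. Find an optimal vertex, and fix its integral variables. If $F>0$ variables are fractional, then at least $F$ tight constraints involve them. At most $F/2$ of these are assignment constraints, and each variable lies in at most $k$ degree constraints. So some degree constraint has between $1$ and $2k$ fractional variables. We drop it and repeat. A dropped constraint is exceeded by at most $2k$.

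**Moving toward a competitor.** The next lemma is one step of our search.

**Lemma 5.** *Given $\theta^\circ\in\mathcal G^+$ and $R\ge1$, we can compute a list $\mathcal L\subseteq\mathcal P_{2k}$ and a set $\mathcal C\subseteq\mathcal G^+$, both of constant size, in expected polynomial time. Except with any prescribed inverse polynomial probability, every $\theta^*\in\mathcal G$ with $D(\theta^*,\theta^\circ)\le R$ satisfies both of the following.*

*(a) $\mathcal L$ has regret at most $R$ against $\theta^*$ outside a set of measure $\varepsilon$.*

*(b) Either $\mathcal L$ has regret at most $0$ against $\theta^*$ outside a set of measure $\varepsilon$, or some $\theta'\in\mathcal C$ has $D(\theta^*,\theta')\le R/4$.*

*Proof.* Let $\eta$ be a sufficiently small constant. Lemma 1, with rescaled parameters, gives a list $\mathcal L_1$ with regret at most $\eta R$ against each such $\theta^*$, outside a set of measure $\eta$. This proves (a).

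Choose a large constant $K$, depending on $\eta$ and on the size and radius bounds for $\mathcal L_1$. Lemma 1 gives a second list $\mathcal L_2$. Against each predictor within distance $K\sqrt R$ of $\theta^\circ$, it has regret at most $\eta R$ outside a set of measure $\eta/K$. We put $\mathcal L=\mathcal L_1\cup\mathcal L_2$.

To build $\mathcal C$, let $\theta_x$ be the best member of $\mathcal L_1$ at $x$. In one *trial*, we draw $T=O(\log n)$ sites from $P$. We then apply rounding to the cost

$$\frac1T\sum_{x\text{ drawn}}h_x(\theta,\theta_x)+\eta\,D(\theta,\theta^\circ),$$

which is a sum over positions, and obtain $\tilde\theta\in\mathcal G^+$. We run polynomially many trials and keep the results with $D(\tilde\theta,\theta^\circ)\le4R$. We prune them, with scores $u(\tilde\theta,x)$, to get $\mathcal C$.

Fix $\theta^*$, and call a site *open* if $\mathcal L$ has positive regret there. Suppose that the open sites have measure above $\varepsilon$. The choice of $\mathcal L_2$ implies the following.

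$(*)$ Take any $K$ predictors in $\mathcal P_{2k}$ within distance $K\sqrt R$ of $\theta^\circ$. At all open sites outside a set of measure $\eta$, none has log likelihood above $u(\theta^*,x)+\eta R$.

We take $K$ large enough for the three uses of $(*)$ below.

First, apply $(*)$ to the midpoints between $\theta^*$ and the members of $\mathcal L_1$. By (8), there is a set $V$ of open sites, with $P(V)\ge\varepsilon-2\eta\ge\varepsilon/2$, on which $h_x(\theta^*,\theta_x)\le3\eta R$.

Call a trial *successful* if all its draws lie in $V$, and their marginals on all sets of at most $2k$ positions are within $\eta$ of $P(\cdot\mid V)$ in total variation. By Hoeffding's inequality, for a suitable $T$ this has probability at least $\frac12(\varepsilon/2)^T$, which is inverse polynomial. Since $\log|\mathcal G|$ is polynomial, polynomially many trials include a successful one for every such $\theta^*$, with the required probability.

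In a successful trial, $\theta^*$ has cost at most $4\eta R$, and so does $\tilde\theta$. Hence $D(\tilde\theta,\theta^\circ)\le4R$ and $D(\tilde\theta,\theta^*)\le9R$. The average of $h_x(\tilde\theta,\theta^*)$ over the draws is at most $14\eta R$. Each of its summands depends on at most $2k$ positions, so its mean on $V$ is at most $23\eta R$. Thus $h_x(\tilde\theta,\theta^*)\le\sqrt\eta\,R$ on $V$, outside a set of measure $23\sqrt\eta$.

Second, apply $(*)$ to $2\theta^*-\tilde\theta$. By (9), on $V$ outside a set of measure $24\sqrt\eta$,

$$u(\tilde\theta,x)\ge u(\theta^*,x)-C\sqrt\eta\,R .$$

By pruning, some member of $\mathcal C$ does as well, outside a further set of measure $\eta$.

Third, apply $(*)$ to the midpoints and the predictors of Lemma 4, for all pairs $(\theta^*,\theta')$ with $\theta'\in\mathcal C$. For small $\eta$, some $x\in V$ avoids all the exceptional sets. Let $\theta'$ be the best member of $\mathcal C$ at this $x$. By (8), $h_x(\theta^*,\theta')\le C\sqrt\eta\,R$. The predictors of Lemma 4 gain at most $\eta R$ at $x$. So Lemma 4 gives $D(\theta^*,\theta')\le C\sqrt\eta\,R\le R/4$. □

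Guessing a logarithmic sample from an unknown subset is in the spirit of Arora et al. [2]. Pruning turns the polynomially many guesses into a constant number, which lets us repeat the step.

*Proof of Theorem 2.* We build a search tree of pairs $(\theta^\circ,R)$. At the root, $\theta^\circ$ is any model in $\mathcal G$, and $R$ is the least power of $4$ that is at least $2n$. At each node we apply Lemma 5. If $R>1$, the children are the pairs $(\theta',R/4)$ for $\theta'\in\mathcal C$. The tree has constant branching and logarithmic depth, so it has polynomial size. With probability at least $0.99$, Lemma 5 succeeds at every node.

Every $\theta^*\in\mathcal G$ has $D(\theta^*,\theta^\circ)\le R$ at the root. By (b), we can preserve this inequality down the tree until we meet a list of regret at most $0$, or reach $R=1$ and use (a). In either case, some node's list has regret at most $1$ outside a set of measure $\varepsilon$.

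We now prune the nodes with parameter $\varepsilon$, scoring each by the best member of its list. The union of the chosen lists has constant size. Against every $\theta^*\in\mathcal G$, it has regret at most $1$ outside a set of measure $2\varepsilon$. We let $\hat Q$ be its uniform mixture, and rescale $\varepsilon$. □

## 6 Conclusions

We have shown that a generative signal model can be trained to compete with all detectors of bounded local dependency, for any distribution of sites and a product background with letter probabilities bounded away from zero. The losses are $\varepsilon$ in sensitivity and a factor $O(\beta^{-\varepsilon})$ in false positive rate. For bounded-degree models with a given order and probabilities bounded away from zero, the loss in likelihood is a constant factor on almost all sites. Neither algorithm solves the NP-hard hypertree problem of [4], and neither outputs a single HOT model.

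Both results are asymptotic in the window length. For windows as short as a splice site, our sample bounds exceed the number of possible windows. The results concern long signals made of many weak dependencies.

**Future work.** First, both theorems bound the out-degree, so they do not cover models in which one position controls very many others. Can this restriction be removed, at least for trees?

Second, Theorem 1 assumes independent background positions, while the experiments in [4] use a Markov background. We do not know whether the theorem extends to that setting, or whether $\beta^{1-\varepsilon}$ can be replaced by $O(\beta)$.

Lastly, the form of our first model suggests a heuristic: remove strong local biases with a decision tree, and then fit small mixtures of weakly dependent models in the leaves. It would be interesting to test this on long composite signals, such as core promoters.
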